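\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Prox}{\mathbf{Prox}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Acceleration with fixed proximal steps: the optimal oracle complexity of composite saddle point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $\min_x\max_y f(x)+\ip{Kx}{y}-g(y)$, where $f$ and $g$ each have a smooth and a nonsmooth convex part and $g$ is strongly convex. The standard accelerated primal-dual algorithms change the step size of a proximal operator at every iteration. We show that momentum can replace these changes, and we determine the cost of any fixed choice of step sizes. First, we give a single-loop algorithm with two constant proximal steps whose last iterate has the rate $\mathcal O(1/k^2)$. It accelerates Douglas--Rachford splitting at every fixed step size when one function is smooth, without assuming that this function is quadratic. Second, for every pair of fixed step sizes we find, up to absolute constants, the optimal number of calls to each of the five oracles: the two gradients, the two proximal operators and the matrix. One algorithm attains all five bounds, and each bound is unimprovable for deterministic algorithms.
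\end{abstract}

\noindent\textbf{Keywords:} Accelerated primal-dual algorithm; Fixed step size; Non-ergodic rate; Oracle complexity; Douglas--Rachford splitting

\section{Introduction}

This paper concerns the saddle point problem
\begin{equation}\label{P}
\min_{x\in\R^n}\max_{y\in\R^m}\ \Lag(x,y)=f(x)+\ip{Kx}{y}-g(y),\qquad f=f_1+f_2,\quad g=g_1+g_2 .
\end{equation}
All four functions are convex, and $g_1$ is $\mu$-strongly convex. The smooth parts $f_2,g_2$ are accessed through their gradients. The parts $f_1,g_1$ are accessed through proximal operators,
\[
\Prox_{\gamma,h}(z)=\mathop{\arg\min}_x\ h(x)+\frac1{2\gamma}\|x-z\|^2 .
\]
We ask what can be achieved when only $\Prox_{\alpha,f_1}$ and $\Prox_{\beta,g_1}$ are available, for \emph{one} value of $\alpha$ and \emph{one} value of $\beta$. This is the situation when a proximal step relies on a stored factorization, or on a solver prepared for one parameter. It is also the precise form of the question whether a splitting method can be accelerated by momentum alone.

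The algorithm of Chambolle and Pock \cite{CP11,CP16} has an ergodic $\mathcal O(1/k)$ rate with constant steps. Its rate becomes $\mathcal O(1/k^2)$ when one step grows like $k$ and the other decays like $1/k$. Varying parameters also drive the accelerated splitting methods in \cite{BS,BC,Xu,TZ}. He, Huang and Fang \cite{HHF} obtained a non-ergodic $\mathcal O(1/k^2)$ rate for \eqref{P} with two interchangeable primal updates. With $t_k$ of order $k$, their Option 2 follows Tseng \cite{Tseng} and calls $\Prox_{\alpha t_k,f_1}$. Their Option 1 follows FISTA \cite{BT} and calls $\Prox_{\alpha,f_1}$. Both satisfy the same energy estimate, so momentum replaces a growing primal step. The dual step $\beta/t_k$, however, still tends to zero. This pair of options is the starting point of the present work. Further accelerated primal-dual schemes appear in \cite{Luo,CSR,ZXH}.

Less is known when both steps are fixed. Patrinos, Stella and Bemporad \cite{PSB} accelerated Douglas--Rachford splitting \cite{LM} when one function is quadratic and the step is small. Goldstein et al.\ \cite{GOSB} obtained an $\mathcal O(1/k^2)$ dual rate for the alternating direction method of multipliers (ADMM) with a fixed penalty, when both functions are strongly convex and one is quadratic. Kim's method \cite{Kim} keeps the step fixed for general monotone operators, but it accelerates the fixed-point residual and not the objective value.

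A second line of work counts the calls to different oracles separately. Sliding methods \cite{LO,BKKBG,KB,NG} separate gradient evaluations from products with $K$, and lower bounds for such products are given in \cite{Nem,OX}. To our knowledge, the optimal number of proximal evaluations at prescribed step sizes has not been determined.

Our first result is that Algorithm \ref{A1} has a non-ergodic $\mathcal O(1/k^2)$ rate (Theorem \ref{T1}).

\begin{algorithm}[ht]
\caption{Accelerated primal-dual algorithm with constant proximal steps}\label{A1}
\textbf{Initialization:} Take $\alpha,\beta>0$, $t_1\ge1$, $x_0=x_1\in\dom f$ and $z_1\in\R^m$. Put $y_0=y_1=\Prox_{\beta,g_1}(z_1+\beta Kx_1)$.\\
\For{$k=1,2,\dots$}{
$t_{k+1}=\min\Big\{\frac{1+\sqrt{1+4t_k^2}}2,\ \sqrt{t_k^2+\mu\beta t_k}\Big\}$\;
$\bar x_k=x_k+\frac{t_k-1}{t_{k+1}}(x_k-x_{k-1})$, \quad $\tilde y_k=y_k+\frac{t_k}{t_{k+1}}(y_k-y_{k-1})$\;
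$x_{k+1}=\Prox_{\alpha,f_1}\big(\bar x_k-\alpha(\nabla f_2(\bar x_k)+K^T\tilde y_k)\big)$\;
$z_{k+1}=z_k+\frac1{t_{k+1}}\big(y_k-\beta\nabla g_2(y_k)-z_k\big)$\;
$y_{k+1}=\Prox_{\beta,g_1}(z_{k+1}+\beta Kx_{k+1})$\;
}
\end{algorithm}

The sequence $t_k$ and the primal update are those of Option 1 in \cite{HHF}. The new part is the dual update, whose step is constant and whose proximal center $z_k$ is a running average. The smoothing method of \cite{TFC} makes the opposite choice: it fixes the center and varies the step. When $t_k\equiv1$ and $f_2=g_2=0$, the updates become the Chambolle--Pock iteration.

Our second and main result covers all $\alpha,\beta>0$. Both results use the following assumption.

\begin{assumption}\label{As}
The functions $f_1,g_1$ are proper, closed and convex, and $g_1$ is $\mu$-strongly convex with $\mu>0$. The functions $f_2,g_2$ are convex, with gradients that are Lipschitz with constants $L_f,L_g$. Problem \eqref{P} has a saddle point $(x^*,y^*)$.
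\end{assumption}

To state the main result, we move the starting point to the origin and rescale $x$ and $y$ so that
\begin{equation}\label{norm}
\|K\|\le1,\qquad \mu=1,\qquad (x_0,y_0)=(0,0).
\end{equation}
For $K\ne0$, this replaces $(\alpha,\beta,L_f,L_g)$ by $(\alpha\|K\|^2/\mu,\ \beta\mu,\ L_f\mu/\|K\|^2,\ L_g/\mu)$. The linear terms created by the translation are absorbed into $f_1$ and $g_1$. We take the bound $L_g$ to be at least $1$, and put
\[
M=1+L_f,\qquad \beta'=\frac{\beta}{1+\beta},\qquad R^2=\|x^*\|^2+\|y^*\|^2 .
\]
In the original variables, $R^2=\|K\|^2\|x_0-x^*\|^2/\mu+\mu\|y_0-y^*\|^2$. An algorithm is \emph{$\varepsilon$-accurate} if its output $(X,Y)$ satisfies
\begin{equation}\label{acc}
\Lag(X,y^*)-\Lag(x^*,Y)\le\varepsilon R^2
\end{equation}
on every such problem, in every dimension. Theorems \ref{T2} and \ref{T3} show that Table \ref{tab} gives the optimal number of calls to each oracle, and that one algorithm attains all five numbers.

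\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{ll}
\hline
Oracle & Optimal number of calls, up to absolute constants\\
\hline
$K,\ K^T$ & $\sqrt{1/\varepsilon}$\\
$\nabla f_2$ & $1+\sqrt{L_f/\varepsilon}$\\
$\nabla g_2$ & $\sqrt{L_g}\,\log(1/\varepsilon)$\\
$\Prox_{\alpha,f_1}$ & $\sqrt{(M+1/\alpha)/\varepsilon}+\sqrt{\alpha M}\,\log(M/\varepsilon)$\\
$\Prox_{\beta,g_1}$ & $\sqrt{1/\varepsilon}+\sqrt{L_g+1/\beta}\,\log(1/\varepsilon)+\sqrt{\beta'L_g}\,\log L_g$\\
\hline
\end{tabular}
\caption{Oracle complexity of problem \eqref{P} under the normalization \eqref{norm}.}\label{tab}
\end{table}

For example, when $f_2=g_2=0$ the total complexity is
\begin{equation}\label{simple}
\Theta\Big(\sqrt{\frac{1+1/\alpha}{\varepsilon}}+\sqrt{\alpha+\frac1\beta}\ \log\frac1\varepsilon\Big),
\end{equation}
compared with $\Theta(\varepsilon^{-1/2})$ when all step sizes are available. Only a primal step that is too small affects the leading term. A primal step that is too large, or a dual step that is too small, costs an additive logarithmic term. A large dual step costs nothing.

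Section 2 collects the tools. Section 3 analyzes Algorithm \ref{A1}. Sections 4 and 5 prove the upper and lower bounds of Table \ref{tab}, and Section 6 concludes.

\section{Preliminaries}

We write $h^*$ for the conjugate of $h$, and $F(x)=\max_y\Lag(x,y)=f(x)+g^*(Kx)$ for the primal objective. Moreau's identity
\[
z=\Prox_{\gamma,h}(z)+\gamma\,\Prox_{1/\gamma,h^*}(z/\gamma)
\]
shows that one call to $\Prox_{\gamma,h}$ evaluates $\Prox_{1/\gamma,h^*}$. If $f$ and $g$ are strongly convex with moduli $\nu_f,\nu_g\ge0$, then
\begin{equation}\label{growth}
\Lag(x,y^*)-\Lag(x^*,y)\ge\frac{\nu_f}2\|x-x^*\|^2+\frac{\nu_g}2\|y-y^*\|^2 .
\end{equation}

\begin{lemma}[{\cite[Theorem 2.1.5]{Nes}, \cite[Lemma 3]{HHF}}]
Let $\phi$ be convex with an $L$-Lipschitz gradient. For all $x,y,z$,
\begin{align}
\phi(x)-\phi(y)&\le\ip{\nabla\phi(z)}{x-y}+\frac L2\|x-z\|^2,\label{three}\\
\phi(y)&\ge\phi(x)+\ip{\nabla\phi(x)}{y-x}+\frac1{2L}\|\nabla\phi(x)-\nabla\phi(y)\|^2\qquad(L>0).\label{coco}
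\end{align}
\end{lemma}

All our lower bounds reduce to the next lemma. Its proof is the classical resisting oracle argument \cite{Nem}. It also uses Chebyshev's formula \cite{Ach}: for $c>1$, the best uniform error in approximating $1/(c-\theta)$ on $[-1,1]$ by polynomials of degree at most $j$ is $(c-\sqrt{c^2-1})^j/(c^2-1)$.

\begin{lemma}\label{Lkry}
Let $\kappa\ge1$, let $d\ge2N+3$, and let $e\in\R^d$ be a unit vector. Suppose that a deterministic procedure multiplies at most $N$ vectors by an unknown symmetric matrix $H$ with $\|H\|\le1$, and returns $z$. Then, for some such $H$,
\[
\|z-(I+\kappa H^2)^{-1}e\|\ge\tfrac14\exp(-N/\sqrt\kappa).
\]
\end{lemma}

\begin{proof}
Let $E$ be the best uniform error in approximating $\varphi(\theta)=1/(1+\kappa\theta^2)$ on $[-1,1]$ by polynomials of degree at most $N$. The best polynomial is even. Substitute $\theta'=1-2\theta^2$ and put $c=1+2/\kappa$, so that $\varphi=(c-1)/(c-\theta')$. Chebyshev's formula gives
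\[
E=\frac{(c-\sqrt{c^2-1})^{\lfloor N/2\rfloor}}{c+1}\ge\tfrac14\exp(-N/\sqrt\kappa).
\]
Take $N+2$ alternation points $\theta_i$, and weights $\pi_i$ proportional to $1/\prod_{j\ne i}(\theta_i-\theta_j)$ with $\sum|\pi_i|=1$. These weights alternate in sign and annihilate every polynomial $p$ of degree at most $N$. Hence $|\sum\pi_i(\varphi-p)(\theta_i)|=E$, and so $\|\varphi-p\|_{L^2(|\pi|)}\ge E$.

Let $J$ be the tridiagonal matrix of multiplication by $\theta$ in the orthonormal polynomial basis of $L^2(|\pi|)$. Set $H=UJU^T$, where the orthonormal columns $e_0=e,e_1,\dots,e_{N+1}$ of $U$ are chosen during the run. After query $k$, choose $e_k$ orthogonal to all earlier columns and to the first $k$ queries. Later columns will also be orthogonal to these queries, so answer $k$ depends only on $e_0,\dots,e_k$. Finally, choose $e_{N+1}$ orthogonal to the earlier columns, the queries and $z$. Then $U^Tz$ is the coefficient vector of a polynomial of degree at most $N$, while $U^T\varphi(H)e$ is that of $\varphi$. Their distance is at least $E$.
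\end{proof}

\section{Convergence rate analysis}

This section treats Algorithm \ref{A1} and does not use the normalization \eqref{norm}. We assume
\begin{equation}\label{par}
\alpha L_f\le1,\qquad \vartheta:=1-\frac{\beta L_g}{t_1}\ge0,\qquad \alpha\beta\|K\|^2\le(1-\alpha L_f)\vartheta .
\end{equation}
The definition of $t_k$, together with $t_k\ge1$, gives
\begin{equation}\label{tk}
t_{k+1}^2-t_{k+1}\le t_k^2,\quad t_{k+1}^2\le t_k^2+\mu\beta t_k,\quad
\min\{\tfrac12,\sqrt{1+\mu\beta}-1\}\le t_{k+1}-t_k\le\tfrac23 .
\end{equation}
Put $w^*=Kx^*-\nabla g_2(y^*)\in\partial g_1(y^*)$ and
\[
u_k=x_{k-1}+t_k(x_k-x_{k-1}),\quad d_k=t_k(y_k-y_{k-1}),\quad w_k=Kx_k+\frac{z_k-y_k}\beta\in\partial g_1(y_k).
\]
We use two nonnegative convex functions:
\[
D(x)=\Lag(x,y^*)-\Lag(x^*,y^*),\qquad \Delta(w)=g_1^*(w)-g_1^*(w^*)-\ip{y^*}{w-w^*}.
\]
The gradient of $\Delta$ is $1/\mu$-Lipschitz, vanishes at $w^*$, and equals $y_k-y^*$ at $w_k$. Define
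\begin{align*}
\En_k={}&t_k^2\big(D(x_k)+\Delta(w_k)\big)+\frac{t_{k+1}^2}{2\beta}\|y_k-y^*\|^2\\
&+\Big[\frac1{2\alpha}\|u_k-x^*\|^2-\ip{K(u_k-x^*)}{d_k}+\frac\vartheta{2\beta}\|d_k\|^2\Big].
\end{align*}
The bracket is nonnegative by \eqref{par}. This energy is modeled on the one in \cite{HHF}, with a gap for $g_1^*$ in place of the gap for $g$. Below we write $t=t_{k+1}$.

\textbf{Estimate of the primal step.} The optimality condition for $x_{k+1}$ and \eqref{three} give, for every $x$,
\[
f(x_{k+1})-f(x)+\ip{K^T\tilde y_k}{x_{k+1}-x}\le\frac{\|\bar x_k-x\|^2-\|x_{k+1}-x\|^2-(1-\alpha L_f)\|x_{k+1}-\bar x_k\|^2}{2\alpha}.
\]
Take $x=x_k+(x^*-x_k)/t$. Then $t(\bar x_k-x)=u_k-x^*$, $t(x_{k+1}-x)=u_{k+1}-x^*$, and $D(x)\le(1-1/t)D(x_k)$. Multiplying by $t^2$ yields
\begin{multline}\label{e1}
t^2D(x_{k+1})-t(t-1)D(x_k)+t\ip{K(u_{k+1}-x^*)}{\tilde y_k-y^*}\\
\le\frac{\|u_k-x^*\|^2-\|u_{k+1}-x^*\|^2-(1-\alpha L_f)\|u_{k+1}-u_k\|^2}{2\alpha}.
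\end{multline}

\textbf{Estimate of the dual step.} Let $q=tw_{k+1}-(t-1)w_k$. The update of $z_k$ gives
\begin{equation}\label{qid}
q-w^*=K(u_{k+1}-x^*)-\big(\nabla g_2(y_k)-\nabla g_2(y^*)\big)-\frac t\beta(y_{k+1}-y_k).
\end{equation}
We also have $q-w^*=(w_{k+1}-w^*)+(t-1)(w_{k+1}-w_k)$. Apply \eqref{coco} for $\Delta$ to the first summand, and convexity to the second:
\[
\ip{y_{k+1}-y^*}{q-w^*}\ge t\Delta(w_{k+1})-(t-1)\Delta(w_k)+\frac\mu2\|y_{k+1}-y^*\|^2 .
\]
By \eqref{three} and convexity,
\[
\ip{\nabla g_2(y_k)-\nabla g_2(y^*)}{y_{k+1}-y^*}\ge-\frac{L_g}2\|y_{k+1}-y_k\|^2 .
\]
Inserting \eqref{qid}, multiplying by $t$ and using $t\ge t_1$, we obtain
\begin{multline}\label{e2}
t^2\Delta(w_{k+1})-t(t-1)\Delta(w_k)-t\ip{K(u_{k+1}-x^*)}{y_{k+1}-y^*}\\
\le\frac{t^2\|y_k-y^*\|^2-(t^2+\mu\beta t)\|y_{k+1}-y^*\|^2-\vartheta\|d_{k+1}\|^2}{2\beta}.
\end{multline}

\begin{lemma}\label{Len}
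Under Assumption \ref{As} and \eqref{par}, the sequence $\En_k$ is nonincreasing.
\end{lemma}

\begin{proof}
Add \eqref{e1} and \eqref{e2}, and use \eqref{tk} and $t(\tilde y_k-y_{k+1})=d_k-d_{k+1}$. This gives
\[
\En_{k+1}-\En_k\le-\frac{1-\alpha L_f}{2\alpha}\|u_{k+1}-u_k\|^2-\ip{K(u_{k+1}-u_k)}{d_k}-\frac\vartheta{2\beta}\|d_k\|^2 .
\]
The right side is nonpositive by \eqref{par}.
\end{proof}

\begin{theorem}\label{T1}
Let Assumption \ref{As} and \eqref{par} hold. Put $z^*=y^*-\beta\nabla g_2(y^*)$ and
\[
C=\max\big\{t_1\|z_1-z^*\|,\ 3(1+\beta L_g)\sqrt{2\beta\En_1}\big\}.
\]
Then the iterates of Algorithm \ref{A1} satisfy
\[
F(x_k)-F(x^*)\le\frac{2\En_1+4C^2/(\mu\beta^2)}{t_k^2},\qquad \|y_k-y^*\|^2\le\frac{2\beta\En_1}{t_k^2}.
\]
By \eqref{tk}, both bounds are $\mathcal O(1/k^2)$.
\end{theorem}

\begin{proof}
Lemma \ref{Len} gives the second bound, and also $D(x_k)+\Delta(w_k)\le\En_1/t_k^2$. We next show that $\|z_k-z^*\|\le C/t_k$. This holds for $k=1$. If it holds for $k$, then
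\[
t_{k+1}\|z_{k+1}-z^*\|\le(t_{k+1}-1)\frac C{t_k}+(1+\beta L_g)\|y_k-y^*\|\le C\,\frac{t_{k+1}-2/3}{t_k}\le C .
\]
Replace $g_2$ by its tangent plane at $y^*$ in the definition of $F$. This can only increase $F$, and it preserves the value at $x^*$. Therefore
\[
F(x_k)-F(x^*)\le D(x_k)+\Delta\big(Kx_k-\nabla g_2(y^*)\big)=D(x_k)+\Delta(w_k+r_k),
\]
where $r_k=[(y_k-y^*)-(z_k-z^*)]/\beta$ has norm at most $2C/(\beta t_k)$. By \eqref{coco}, $\frac\mu2\|\nabla\Delta\|^2\le\Delta$. Smoothness and Young's inequality then give $\Delta(w_k+r_k)\le2\Delta(w_k)+\|r_k\|^2/\mu$, which proves the first bound.
\end{proof}

\begin{corollary}\label{C1}
Let $\phi$ be proper, closed and convex, let $\psi$ be convex with an $L$-Lipschitz gradient, and suppose that $\phi+\psi$ has a minimizer. For every $\gamma>0$, Algorithm \ref{A1} gives $(\phi+\psi)(x_k)-\min(\phi+\psi)=\mathcal O(1/k^2)$ using only one call to each of $\Prox_{\gamma,\phi}$ and $\Prox_{\gamma,\psi}$ per iteration.
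\end{corollary}

\begin{proof}
Take $f_1=\phi$, $g_1=\psi^*$, $f_2=g_2=0$, $K=I$, $\mu=1/L$, $\alpha=\gamma$ and $\beta=1/\gamma$. Then \eqref{par} holds, and Moreau's identity evaluates the dual step.
\end{proof}

\begin{remark}
With $t_k\equiv1$, this iteration is Douglas--Rachford splitting. Corollary \ref{C1} thus obtains the order of convergence in \cite{PSB}, by a different momentum rule, for nonquadratic $\psi$ and arbitrary $\gamma$. On the dual of a two-block linearly constrained problem, the two proximal steps are the ADMM subproblems with penalty $\gamma$. So the $\mathcal O(1/k^2)$ dual rate of \cite{GOSB} is attainable at any fixed penalty with only one strongly convex block.
\end{remark}

\section{Upper complexity bounds}

\subsection{Changing the step size by momentum}

Let $h$ be proper, closed and convex, with only $\Prox_{\gamma,h}$ available. Put $\Psi(X,P)=h(X)+h^*(P)$. Fix $t\ge1$ and a \emph{state} $(X,P)$ with $\Psi(X,P)<\infty$. A pair $(u,q)$ updates the state to
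\[
(X^+,P^+)=\Big(1-\frac1t\Big)(X,P)+\frac1t(u,q).
\]
When $t=1$ no state is needed, and terms with the factor $t-1$ are omitted.

If $q\in\partial h(u)$, convexity gives $t\Psi(X^+,P^+)-(t-1)\Psi(X,P)\le\ip uq$. This inequality is all that we shall need from a proximal step. It can be enforced for a whole interval of step sizes, by pairs that need not lie on the graph of $\partial h$.

\begin{lemma}\label{Lone}
Let $\gamma/t\le\tau\le\gamma t$. For every $z$, one call to $\Prox_{\gamma,h}$ produces $(u,q)$ with
\[
u+\tau q=z,\qquad t\Psi(X^+,P^+)-(t-1)\Psi(X,P)\le\ip uq .
\]
\end{lemma}

\begin{proof}
For $1\le r\le t$, define
\[
h_r(u)=r\,h\Big(X+\frac{u-X}r\Big)-(r-1)h(X).
\]
Difference quotients of a convex function are monotone, so $h_t\le h_r\le h_1=h$. Hence $h^*\le h_r^*$. Using also the convexity of $h^*$, we get for all $(u,q)$
\begin{equation}\label{sand}
t\Psi(X^+,P^+)-(t-1)\Psi(X,P)\le h_t(u)+h^*(q)\le h_r(u)+h_r^*(q).
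\end{equation}
A change of variables shows that
\begin{equation}\label{hom}
\Prox_{\gamma r,h_r}(z)=X+r\Big(\Prox_{\gamma,h}\Big(X+\frac{z-X}r\Big)-X\Big).
\end{equation}
If $\tau\ge\gamma$, take $r=\tau/\gamma$, $u=\Prox_{\tau,h_r}(z)$ and $q=(z-u)/\tau$. Then $q\in\partial h_r(u)$, so the right side of \eqref{sand} equals $\ip uq$. If $\tau<\gamma$, apply this case to $(h^*,1/\gamma,1/\tau,z/\tau)$, exchanging $X$ with $P$ and $u$ with $q$.
\end{proof}

The endpoint $\tau=\gamma t$ is Option 1 of \cite{HHF}, and the endpoint $\tau=\gamma/t$ is the dual update of Algorithm \ref{A1}. The first endpoint goes back to the accelerated proximal point method \cite{Gul}; contracted functions like $h_t$ are used in \cite{DN}.

Outside this interval we use several calls and allow a relative error of the kind introduced in \cite{SS}.

\begin{lemma}\label{Lany}
Let $\tau>0$, and let $(u^0,q^0)$ be arbitrary. With at most
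\begin{equation}\label{cost}
1+10\sqrt{\max\{\tau/\gamma,\gamma/\tau\}/t}
\end{equation}
calls to $\Prox_{\gamma,h}$, one can compute $(u,q)$ such that, for some $\rho\ge0$,
\begin{align}
t\Psi(X^+,P^+)-(t-1)\Psi(X,P)&\le\ip uq+\rho,\label{em1}\\
2\tau\rho+\|u-u^0+\tau(q-q^0)\|^2&\le\tfrac1{16}\min\{\|u-u^0\|^2,\ \tau^2\|q-q^0\|^2\}.\label{em2}
\end{align}
\end{lemma}

\begin{proof}
If $\gamma/t\le\tau\le\gamma t$, use Lemma \ref{Lone} with $z=u^0+\tau q^0$ and $\rho=0$. The statement is invariant under the exchange at the end of the preceding proof. We may therefore assume $\tau>\lambda:=\gamma t$.

Let $\psi(\cdot)=h_t(u^0+\cdot)-\ip{q^0}{\cdot}$. By \eqref{hom}, one call evaluates $\Prox_{\lambda,\psi}$. We shall find $(U,Q)$ such that $\rho=\psi(U)+\psi^*(Q)-\ip UQ\ge0$ satisfies
\begin{equation}\label{goal}
2\tau\rho+\|U+\tau Q\|^2\le\tfrac1{25}\tau^2\|Q\|^2 .
\end{equation}
This implies $\tau\|Q\|\le\frac54\|U\|$, so $(u,q)=(u^0+U,q^0+Q)$ satisfies \eqref{em2}. Since $\rho=h_t(u)+h_t^*(q)-\ip uq$, inequality \eqref{em1} then follows from \eqref{sand}.

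Let $\theta_0=0$, and define $\theta_i\ge(i+1)/2$ for $i\ge1$ by $\theta_i^2-\theta_i=\theta_{i-1}^2$. Put $\xi=1/\lambda-1/\tau>0$ and $c_i=\xi+\theta_i^2/\tau$. For $i\ge1$ we have $1/\lambda\le c_i\le\theta_i^2/\lambda$, and therefore
\[
\lambda/\theta_i\le\theta_i/c_i\le\lambda\theta_i .
\]
Start from $u_0=0$. For $i=1,\dots,l$, apply Lemma \ref{Lone} to $\psi$, with $t=\theta_i$ and step $\theta_i/c_i$, to obtain $(u_i,q_i)$ with
\[
c_iu_i+\theta_iq_i=c_{i-1}u_{i-1}.
\]
No initial state is needed because $\theta_1=1$. The final state is $(U,Q)=\theta_l^{-2}\sum_i\theta_i(u_i,q_i)$, and $\theta_l^2Q=-c_lu_l$. Multiply the $i$th inequality of Lemma \ref{Lone} by $\theta_i$ and sum. By Jensen's inequality and $c_i-c_{i-1}=\theta_i/\tau$,
\begin{align*}
\theta_l^2\Big(\psi(U)+\psi^*(Q)+\frac{\|U\|^2}{2\tau}\Big)
&\le\sum_{i=1}^l\Big(c_{i-1}\ip{u_{i-1}}{u_i}-\frac{c_i+c_{i-1}}2\|u_i\|^2\Big)\\
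&\le\sum_{i=1}^l\frac{c_{i-1}\|u_{i-1}\|^2-c_i\|u_i\|^2}2=-\frac{\theta_l^4}{2c_l}\|Q\|^2 .
\end{align*}
Consequently
\[
2\tau\rho+\|U+\tau Q\|^2\le\Big(1-\frac{\theta_l^2}{\tau c_l}\Big)\tau^2\|Q\|^2=\frac\xi{c_l}\,\tau^2\|Q\|^2\le\frac{\tau}{\lambda\theta_l^2}\,\tau^2\|Q\|^2 .
\]
The choice $l=\lceil10\sqrt{\tau/\lambda}\,\rceil$ gives \eqref{goal}.
\end{proof}

The divisor $t$ in \eqref{cost} explains the form of \eqref{simple}. An accelerated primal-dual method has $t$ and $\tau$ of order $k$ in its primal step. Step $k$ then costs $\mathcal O(1+\alpha^{-1/2}+\sqrt\alpha/k)$ calls, and the last term sums to a logarithm.

\subsection{The algorithm}

From now on we assume \eqref{norm}. Put $g_0=g_1-\frac12\|\cdot\|^2$. This function is convex, and $\Prox_{\beta',g_0}(z)=\Prox_{\beta,g_1}((1+\beta)z)$.

As in sliding methods \cite{LO,KB}, an oracle answer is reused over several steps. We organize this by giving $K$, $\nabla f_2$ and $\nabla g_2$ their own partitions of one time interval. Fix an integer $N\ge1$, and put
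\[
T=N^2/16,\qquad \eta(s)=1+s/3,\qquad n_g=\lceil2\sqrt{L_g}\,\rceil .
\]
Cut $(0,T]$ into \emph{cells} at those of the following points that lie in $(0,T)$:
\[
\mathcal T_K=\Big\{\frac{j^2}{16}\Big\}_{j\ge1},\qquad
\mathcal T_f=\Big\{\frac{j^2}{4L_f}\Big\}_{j\ge1},\qquad
\mathcal T_g=\Big\{\frac{j^2}{n_g^2}\Big\}_{1\le j\le n_g}\cup\Big\{\Big(1+\frac1{n_g}\Big)^j\Big\}_{j\ge1}.
\]
If $L_f=0$, then $\mathcal T_f$ is empty. A cell $(s^-,s]$ of length $a$ satisfies
\begin{equation}\label{cells}
a^2\le\eta(s^-)\ \text{ in }\mathcal T_K,\qquad L_fa^2\le s\ \text{ in }\mathcal T_f,\qquad L_ga^2\le s\,\eta(s^-)\ \text{ in }\mathcal T_g .
\end{equation}
The first inequality follows from $j^2/64\le1+(j-1)^2/48$. The others follow from $(2j-1)^2\le4j^2$ and, on the geometric part, from $a=s^-/n_g$. Shortening the last cell preserves them.

The algorithm builds step functions $u$ and $v$ on $(0,T]$ from left to right. Let $X(s),Y(s)$ be their means over $(0,s]$, with $X(0)=Y(0)=0$. For a cell $I$, let $u_I,v_I$ be their means over $I$. Let $u_{I^-},v_{I^-}$ be their means over the preceding cell of the same partition, taken to be zero if there is none.

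On each cell $I=(s^-,s]$ of length $a$ we define affine maps. On cells of $\mathcal T_f$ and $\mathcal T_g$, respectively, they are
\begin{align*}
\Phi_f(u)&=\nabla f_2\Big(\frac{s^-X(s^-)+au_{I^-}}s\Big)+\frac{u-u_{I^-}}a,\\
\Theta_g(v)&=\nabla g_2\Big(\frac{s^-Y(s^-)+av_{I^-}}s\Big)+\eta(s^-)\frac{v-v_{I^-}}a .
\end{align*}
For the $k$th cell of $\mathcal T_K$, write $a_k,\bar u_k,\bar v_k$ for $a,u_I,v_I$. Put $\bar u_0=\bar v_0=d_0=0$ and $d_k=a_k(\bar v_k-\bar v_{k-1})$. On this cell, define
\[
\Phi_K(u)=K^T\Big(\bar v_{k-1}+\frac{d_{k-1}}{a_k}\Big)+\frac{u-\bar u_{k-1}}{a_k},\qquad
\Theta_K(v)=-K\bar u_k+\eta(s^-)\frac{v-\bar v_{k-1}}{a_k}.
\]
Each of these four maps costs one oracle call per cell. We call the cells of $\mathcal T_K\cup\mathcal T_f$ \emph{primal pieces}, and the cells of $\mathcal T_K\cup\mathcal T_g$ \emph{dual pieces}.

\begin{algorithm}[ht]
\caption{Primal-dual algorithm for arbitrary fixed proximal steps}\label{A2}
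\textbf{Initialization:} Each side keeps its own state for Lemma \ref{Lany} and its own center $w$, with $w=0$ at first.\\
\For{each cell of $\mathcal T_K$, from left to right}{
On its primal pieces, in order, define $u$ by Step$(f_1,\alpha,1,\Phi_K+\Phi_f)$\;
On its dual pieces, in order, define $v$ by Step$(g_0,\beta',\eta,\Theta_K+\Theta_g+\mathrm{Id})$\;
}
\textbf{Return} $(X,Y)=(X(T),Y(T))$.\\[4pt]
\textbf{Step$(h,\gamma,\omega,\Phi)$} on a piece $(s^-,s]$ of length $a$, where $\Phi$ has linear part $c\,\mathrm{Id}$:\\
\quad Put $\omega^-=\omega(s^-)$, $\omega^+=\omega(s)$, $t=s/a$ and $\tau=a/(\omega^-+ac)$\;
\quad Get $(u,q)$ from Lemma \ref{Lany} with $(u^0,q^0)=(w,-\Phi(w))$, and update the state\;
\quad Put $\hat w=w-\frac a{\omega^-}(q+\Phi(u))$, and replace $w$ by $w^+=\frac{\omega^-\hat w+(\omega^+-\omega^-)u}{\omega^+}$\;
\quad Use $u$ as the value of the step function on this piece\;
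\end{algorithm}

Every map depends only on values already computed when it is first used. The first piece on each side has $t=1$. Since $t=s/a$, the state at time $s$ is the mean of the pairs $(u,q)$ over $(0,s]$.

\subsection{Accuracy and number of calls}

\begin{lemma}\label{Lgap}
For all $x\in\dom f$ and $y\in\dom g$, the output of Algorithm \ref{A2} satisfies
\[
\Lag(X,y)-\Lag(x,Y)\le\frac3{2T}\big(\|x\|^2+\|y\|^2\big).
\]
\end{lemma}

\begin{proof}
Integrals without limits are over $(0,T]$. Put
\[
B_x=\frac12\|x\|^2,\qquad B_y=\frac12\|y\|^2+\frac16\int\|v-y\|^2 .
\]
On any cell $I$, Jensen's inequality gives
\[
\frac1a\int_I\ip{v-v_{I^-}}{v-y}\ge\frac12\big(\|v_I-y\|^2-\|v_{I^-}-y\|^2+\|v_I-v_{I^-}\|^2\big).
\]
Multiply by $\eta(s^-)=\eta(s)-a/3$, use $a\|v_I-y\|^2\le\int_I\|v-y\|^2$, and sum over a partition. Do the same for $u$ with weight $1$. If $u_{\rm last}$ is the mean of $u$ over the last cell, we obtain
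\begin{align}
\sum_I\frac{\eta(s^-)}a\int_I\ip{v-v_{I^-}}{v-y}&\ge\sum_I\frac{\eta(s^-)}2\|v_I-v_{I^-}\|^2-B_y,\label{sv}\\
\sum_I\frac1a\int_I\ip{u-u_{I^-}}{u-x}&\ge\sum_I\frac12\|u_I-u_{I^-}\|^2+\frac12\|u_{\rm last}-x\|^2-B_x.\label{su}
\end{align}

\textbf{Estimate of the smooth terms.} On a cell of $\mathcal T_f$, let $p$ be the gradient appearing in $\Phi_f$. Apply \eqref{three} to the points $X(s)$ and $(s^-X(s^-)+ax)/s$, and use convexity:
\[
sf_2(X(s))-s^-f_2(X(s^-))-af_2(x)\le a\ip p{u_I-x}+\frac{L_fa^2}{2s}\|u_I-u_{I^-}\|^2 .
\]
Sum these inequalities, and use \eqref{cells} and \eqref{su}. The same argument applies to $g_2$ with \eqref{sv}. Thus
\begin{equation}\label{smooth}
\begin{aligned}
T(f_2(X)-f_2(x))&\le\int\ip{\Phi_f(u)}{u-x}+B_x,\\
T(g_2(Y)-g_2(y))&\le\int\ip{\Theta_g(v)}{v-y}+B_y .
\end{aligned}
\end{equation}

\textbf{Estimate of the coupling term.} The terms containing $K$ in $\int\ip{\Phi_K(u)}{u-x}+\int\ip{\Theta_K(v)}{v-y}$ add up to
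\[
T\big(\ip{KX}y-\ip{Kx}Y\big)+\sum_{k=1}^N\ip{K(\bar u_k-x)}{d_{k-1}-d_k}.
\]
The last sum equals $\sum_{k<N}\ip{K(\bar u_{k+1}-\bar u_k)}{d_k}-\ip{K(\bar u_N-x)}{d_N}$. Since $\|K\|\le1$, it is at least
\[
-\frac12\sum_{k=1}^{N-1}\|\bar u_{k+1}-\bar u_k\|^2-\frac12\|\bar u_N-x\|^2-\frac12\sum_{k=1}^Na_k^2\|\bar v_k-\bar v_{k-1}\|^2 .
\]
By \eqref{cells}, these terms are absorbed by \eqref{sv} and \eqref{su}. Hence
\begin{equation}\label{coup}
T\big(\ip{KX}y-\ip{Kx}Y\big)\le\int\ip{\Phi_K(u)}{u-x}+\int\ip{\Theta_K(v)}{v-y}+B_x+B_y .
\end{equation}

\textbf{Estimate of the nonsmooth terms.} Consider one call of Step, and put $\chi=1+ac/\omega^-$. A piece is no longer than the cells containing it. So $ac\le2$ on the primal side, and $ac\le2\omega^-+a$ on the dual side. On the dual side, \eqref{cells} also gives $a\le\sqrt{\omega^-}\le\omega^-$. In both cases,
\begin{equation}\label{chi}
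1\le\chi\le4,\qquad \tau=\frac a{\chi\omega^-},\qquad u-\hat w=\chi\big(u-u^0+\tau(q-q^0)\big).
\end{equation}
Now \eqref{em2} implies $2a\rho+\omega^-\|u-\hat w\|^2\le\omega^-\|u-w\|^2$. By \eqref{em1}, for any comparison point $x$,
\begin{align*}
&s\Psi(X^+,P^+)-s^-\Psi(X,P)-a\ip qx+a\ip{\Phi(u)}{u-x}\\
&\qquad\le a\rho+\omega^-\ip{w-\hat w}{u-x}\\
&\qquad=a\rho+\frac{\omega^-}2\big(\|w-x\|^2-\|\hat w-x\|^2+\|u-\hat w\|^2-\|u-w\|^2\big)\\
&\qquad\le\frac{\omega^-}2\|w-x\|^2-\frac{\omega^+}2\|w^+-x\|^2+\frac{\omega^+-\omega^-}2\|u-x\|^2 .
\end{align*}
Here $(X,P)$ and $(X^+,P^+)$ are the states before and after the step, and the last line uses the convexity of $\|\cdot-x\|^2$. Sum over the pieces, and apply $h^*(P)-\ip Px\ge-h(x)$ to the final state. For the two sides this gives
\begin{equation}\label{nons}
\begin{aligned}
T(f_1(X)-f_1(x))&\le-\int\ip{\Phi_K(u)+\Phi_f(u)}{u-x}+B_x,\\
T(g_0(Y)-g_0(y))&\le-\int\ip{\Theta_K(v)+\Theta_g(v)+v}{v-y}+B_y .
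\end{aligned}
\end{equation}
Finally, Jensen's inequality gives
\[
\frac T2\big(\|Y\|^2-\|y\|^2\big)\le\int\ip v{v-y}-\frac12\int\|v-y\|^2 .
\]
Add this to \eqref{smooth}, \eqref{coup} and \eqref{nons}. The left sides add up to $T(\Lag(X,y)-\Lag(x,Y))$. The right sides add up to $3B_x+3B_y-\frac12\int\|v-y\|^2=\frac32(\|x\|^2+\|y\|^2)$.
\end{proof}

\begin{theorem}\label{T2}
Let Assumption \ref{As} and \eqref{norm} hold, with $L_f\ge0$ and $L_g\ge1$. Let $\alpha,\beta>0$ be arbitrary, let $0<\varepsilon\le1/2$, and take $N=\lceil\sqrt{96/\varepsilon}\,\rceil$. Then Algorithm \ref{A2} satisfies
\begin{equation}\label{strong}
F(X)-\Lag(x^*,Y)\le\varepsilon R^2,
\end{equation}
and in particular \eqref{acc}. It calls each of the five oracles at most an absolute constant times the corresponding entry of Table \ref{tab}.
\end{theorem}

\begin{proof}
Let $\Gamma$ be the left side of \eqref{strong}, and let $\hat y$ maximize $\Lag(X,\cdot)$. Then
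\[
\Gamma\ge\Lag(X,\hat y)-\Lag(X,y^*)\ge\tfrac12\|\hat y-y^*\|^2 .
\]
Lemma \ref{Lgap} at $(x^*,\hat y)$ therefore gives $T\Gamma\le\frac32(\|x^*\|^2+2\|y^*\|^2+4\Gamma)$. Since $T\ge6/\varepsilon\ge12$, we get $\Gamma\le6R^2/T\le\varepsilon R^2$.

The three partitions have $N$, at most $1+2\sqrt{L_fT}$, and $\mathcal O(\sqrt{L_g}\log T)$ cells, respectively. This proves the first three rows of the table. By \eqref{cost} and \eqref{chi}, the number of proximal calls on a piece $(s^-,s]$ is at most
\begin{equation}\label{piece}
1+\frac{10a}{\sqrt{\gamma s\omega^-}}+20\sqrt{\frac{\gamma\omega^-}s}.
\end{equation}

On the primal side, $\gamma=\alpha$ and $\omega^-=1$, and there are $\mathcal O(\sqrt{MT})$ pieces. Summing over them,
\[
\sum\frac a{\sqrt s}\le2\sqrt T,\qquad
\sum\frac1{\sqrt s}\le\sum_{j=1}^N\frac4j+\sum_{1\le j\le2\sqrt{L_fT}}\frac{2\sqrt{L_f}}j=\mathcal O\big(\sqrt M\log(MT)\big).
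\]
This proves the fourth row.

On the dual side, $\gamma=\beta'\le1$ and $1/\gamma=1+1/\beta$, and there are $\mathcal O(\sqrt T+\sqrt{L_g}\log T)$ pieces. From $a\le\omega^-$ we get $\omega^-\ge\frac34\eta(s)$, and so
\[
\sum\frac a{\sqrt{s\omega^-}}\le\frac2{\sqrt3}\int_0^T\frac{ds}{\sqrt{s\eta(s)}}=\mathcal O(\log T).
\]
The last term of \eqref{piece} is $\mathcal O(1)$ when $s\ge1$. Its sum over the pieces with $s<1$ is
\[
\mathcal O\Big(1+\sqrt{\beta'}\sum_{j\le n_g}\frac{n_g}j\Big)=\mathcal O\big(1+\sqrt{\beta'L_g}\,(1+\log L_g)\big).
\]
This proves the fifth row.
\end{proof}

\begin{corollary}\label{C2}
In the setting of Corollary \ref{C1}, let $\phi+\psi$ be $\sigma$-strongly convex with $0<\sigma\le L$. Then $L\|x-x^*\|^2+\|y-y^*\|^2/L$ can be halved, from any starting point, with
\[
\mathcal O\Big(\sqrt{L/\sigma}+1/\sqrt{\gamma\sigma}+\sqrt{\gamma L}\,\log(4L/\sigma)\Big)
\]
calls to $\Prox_{\gamma,\phi}$ and $\Prox_{\gamma,\psi}$.
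\end{corollary}

\begin{proof}
After normalization, $\alpha=1/\beta=\gamma L$, and the quantity to be halved is $R^2$. The left side of \eqref{strong} is at least $\sigma/(2L)$ times the value of this quantity at $(X,Y)$. Apply Theorem \ref{T2} with $L_f=0$, $L_g=1$ and $\varepsilon=\sigma/(4L)$.
\end{proof}

\begin{remark}
Restarting thus gives a linear rate with $\mathcal O(\sqrt{L/\sigma})$ calls per halving whenever
\[
1/L\le\gamma\le1/\big(\sigma\log^2(4L/\sigma)\big).
\]
For smooth and strongly convex $\psi$, the sharp bound for Douglas--Rachford splitting itself is of order $\max\{\gamma L,1/(\gamma\sigma)\}$ \cite{GB}. That bound is of order $\sqrt{L/\sigma}$ only when $\gamma$ is of order $1/\sqrt{L\sigma}$.
\end{remark}

\section{Lower complexity bounds}

\begin{theorem}\label{T3}
There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $\alpha,\beta>0$, $L_f\ge0$, $L_g\ge1$ and $0<\varepsilon\le\varepsilon_0$, and choose a row of Table \ref{tab}. Every deterministic $\varepsilon$-accurate algorithm calls that oracle at least $c$ times the listed number on some problem satisfying Assumption \ref{As} and \eqref{norm}. This holds even if the other four components of the problem are known completely.
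\end{theorem}

\begin{proof}
Let $H$ and $e$ be as in Lemma \ref{Lkry}, in sufficiently high dimension, and put $S=H^2$. In each family below, only the component under study depends on $H$. A call to its oracle can be answered with at most six products by $H$. At most six more products turn the output into an approximation of $(I+\kappa S)^{-1}e$ with some error $\delta$. If $N$ calls always suffice and $\kappa\ge1$, Lemma \ref{Lkry} gives $6N+6\ge\sqrt\kappa\log(1/(4\delta))$. Hence
\begin{equation}\label{red}
N\ge\tfrac1{12}\sqrt\kappa\,\log(1/\delta)\qquad\text{if }\kappa\ge1\text{ and }\delta\le\delta_0:=\exp(-30).
\end{equation}

Put $\varepsilon_0=\delta_0^2/36$ and $\lambda=\varepsilon/\varepsilon_0\le1$. All instances below have $\|x^*\|,\|y^*\|\le1$, so the gap in \eqref{acc} is at most $2\varepsilon$. By \eqref{growth},
\begin{equation}\label{dist}
\|Y-y^*\|\le2\sqrt\varepsilon\le\delta_0,\qquad \|X-x^*\|\le\delta_0/3\ \text{ if $f$ is $\lambda$-strongly convex}.
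\end{equation}
Unless stated otherwise, $f_1=\frac12\|\cdot\|^2$, $g_1=\frac12\|\cdot\|^2$, $f_2=g_2=0$ and $K=0$. It suffices to prove a bound for each summand of the table separately.

\textbf{Case 1: The matrix and the gradients.} For $f_1=\frac\lambda2\|x-e\|^2$ and $K=H$, we have $x^*=(I+S/\lambda)^{-1}e$. So \eqref{red} with $\kappa=1/\lambda$ proves the first row.

For the same $f_1$, with $K=0$ and $f_2=\frac{L_f}2\|Hx\|^2$, we get $\kappa=L_f/\lambda$. This proves the second row when $L_f\ge\lambda$. Otherwise that row is $\mathcal O(1)$, and one call is needed to distinguish $f_2=\ip ex$ from $f_2=-\ip ex$.

For $g_1=\frac12\|y-e\|^2$ and $g_2=\frac{L_g}2\|Hy\|^2$, we have $y^*=(I+L_gS)^{-1}e$. Taking $\delta=2\sqrt\varepsilon$ proves the third row.

\textbf{Functions with a prescribed proximal operator.} Let $0\preceq J\preceq I$ be symmetric, with pseudoinverse $J^\dagger$. For $\sigma>0$, $\nu\ge0$ and a vector $b$, define
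\[
Q[\sigma,\nu,J,b](x)=\frac12\Big(\frac1\sigma+\nu\Big)\ip x{(J^\dagger-I)x}+\frac\nu2\|x-b\|^2
\]
on the range of $J$, and $+\infty$ elsewhere. This function is closed and $\nu$-strongly convex. Its proximal operator with step $\sigma$ is
\[
z\mapsto J\,\frac{z+\sigma\nu b}{1+\sigma\nu}.
\]
We use either $J=S$ or, on pairs $x=(x',x'')$,
\[
J_0=VV^T,\qquad V=\begin{pmatrix}I-S\\ H\end{pmatrix},\qquad \tfrac34I\preceq V^TV=I-S+S^2\preceq I .
\]
Since $V^TJ_0^\dagger V=I$,
\begin{equation}\label{QV}
Q[\sigma,\nu,J_0,b](V\zeta)=\frac\nu2\|\zeta\|^2+\frac1{2\sigma}\ip\zeta{(S-S^2)\zeta}-\nu\ip b{V\zeta}+\frac\nu2\|b\|^2 .
\end{equation}
For $p\ge0$ and $r>0$, we also use the factorization
\begin{equation}\label{fact}
B_{p,r}(s):=1+ps+r(s-s^2)=(1+\kappa s)(1-\kappa's).
\end{equation}
Here $\kappa-\kappa'=p+r$ and $\kappa\kappa'=r$, with $0<\kappa'\le1$ and $p+r\le\kappa\le p+r+1$.

\textbf{Case 2: The terms with $M+1/\alpha$ and $L_g+1/\beta$.} Let $\nu>0$ and $\ell\ge0$. The function $Q[\sigma,\nu,J_0,(e,0)](x)+\frac\ell2\|x''\|^2$ is the sum of $\frac\nu2\|x-(e,0)\|^2$ and a nonnegative quadratic form on a subspace. Its minimizer $\hat x$ therefore has norm at most $1$. By \eqref{QV},
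\[
\hat x'=(I-S)^2B_{p,r}(S)^{-1}e,\qquad p=\ell/\nu,\quad r=1/(\sigma\nu).
\]
Write $(1-s)^2=(1+1/\kappa)^2+(1+\kappa s)\,l(s)$, where $l$ is affine. Then
\[
(I+\kappa S)^{-1}e=(1+1/\kappa)^{-2}\big[(I-\kappa'S)\hat x'-l(S)e\big].
\]
So an approximation of $\hat x$ yields one of $(I+\kappa S)^{-1}e$ with no larger error, where $\kappa\ge(\ell+1/\sigma)/\nu$.

First take $f_1=Q[\alpha,\lambda,J_0,(e,0)]$, $f_2=\frac{L_f}2\|x''\|^2$ and $Kx=x''$. The primal objective has the above form with $\ell=M$, and $y^*=Kx^*$. By \eqref{red} and \eqref{dist}, $\Omega(\sqrt{(M+1/\alpha)/\varepsilon})$ calls to $\Prox_{\alpha,f_1}$ are needed.

Next take $g_1=Q[\beta,1,J_0,(e,0)]$ and $g_2=\frac{L_g}2\|y''\|^2$. With $\delta=2\sqrt\varepsilon$, we find that $\Omega(\sqrt{L_g+1/\beta}\,\log(1/\varepsilon))$ calls to $\Prox_{\beta,g_1}$ are needed.

\textbf{Case 3: The term $\sqrt{1/\varepsilon}$ in the fifth row.} If $\beta<\lambda$, this bound follows from Case 2. Otherwise take $f_1=\frac\lambda2\|x-e\|^2$, $Kx=(0,x)$ and $g_1=Q[\beta,1,J_0,0]$. By \eqref{QV},
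\[
g_1^*(Kx)=\tfrac12\ip x{S\big(I+(S-S^2)/\beta\big)^{-1}x}.
\]
It follows that $e-x^*=\lambda^{-1}S\,B_{1/\lambda,1/\beta}(S)^{-1}e$ and $\|y^*\|\le\|x^*\|\le1$. Using \eqref{fact},
\[
(I+\kappa S)^{-1}e=e-\lambda\kappa(I-\kappa'S)(e-x^*),\qquad 1\le\lambda\kappa\le3 .
\]
By \eqref{dist}, replacing $x^*$ by $X$ causes an error of at most $\delta_0$. Now \eqref{red} gives the bound.

\textbf{Case 4: The terms with $\alpha M$ and $\beta'L_g$.} The minimizer $\hat x$ of $Q[\sigma,\nu,S,e](x)+\frac\ell2\|x-e\|^2$ is
\[
\hat x=(1+\kappa)S(I+\kappa S)^{-1}e,\qquad \kappa=\frac{\ell+\nu}{1/\sigma+\nu}-1 .
\]
For $\kappa\ge1$, we have $\|\hat x\|,\|\hat x-e\|\le1$ and $(I+\kappa S)^{-1}e=e-\frac\kappa{1+\kappa}\hat x$.

Take $f_1=Q[\alpha,0,S,e]$, $f_2=\frac{L_f}2\|x-e\|^2$, $K=I$ and $g_1=\frac12\|y+e\|^2$. Up to a constant, the primal objective has the above form with $\ell=M$. So $\kappa=\alpha M-1$, $x^*=\hat x$ and $y^*=\hat x-e$. By \eqref{growth} and convexity,
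\[
\frac M2\Big\|\frac{L_fX+Y+e}M-\hat x\Big\|^2\le\frac{L_f}2\|X-x^*\|^2+\frac12\|Y-y^*\|^2\le2\varepsilon .
\]
If $\alpha M\ge2$, then \eqref{red} with $\delta=2\sqrt{\varepsilon/M}$ gives $\Omega(\sqrt{\alpha M}\log(M/\varepsilon))$ calls. If $\alpha M<2$, this term is $\mathcal O(\sqrt{M/\varepsilon})$ and is covered by Case 2.

Finally, take $g_1=Q[\beta,1,S,e]$ and $g_2=\frac{L_g}2\|y-e\|^2$. Then $\kappa=\beta'(1+L_g)-1$, and \eqref{growth} allows $\delta=2\sqrt{\varepsilon/L_g}$. If $\kappa\ge1$, we obtain $\Omega(\sqrt{\beta'L_g}\log L_g)$ calls. If $\kappa<1$, this term is $\mathcal O(\log L_g)$ and is covered by Case 2.
\end{proof}

\begin{remark}
For the first, fourth and fifth rows, taking $L_f=0$ gives instances with $f_2=0$. When $\beta\le1$, the dual instance of Case 2 also works with $g_2=0$. Together with Theorem \ref{T2}, this proves \eqref{simple}. In Case 1, the functions $f_1,g_1$ are known. The first three lower bounds therefore remain valid when proximal operators are available at every step size.
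\end{remark}

\section{Conclusions}

Accelerating problem \eqref{P} does not require varying proximal steps. Momentum on the points imitates a longer step, and momentum on the subgradients imitates a shorter one. This gives a single-loop algorithm with a non-ergodic $\mathcal O(1/k^2)$ rate, including an accelerated Douglas--Rachford method for every fixed step. It also gives an algorithm that is optimal for all five oracles at every pair of fixed steps.

The results have some limits. Algorithm \ref{A2} returns averages and uses the constants $\mu$, $\|K\|$, $L_f$ and $L_g$. The lower bounds concern deterministic algorithms in high dimension. We have not optimized the absolute constants or tested the algorithms numerically.

\begin{thebibliography}{99}
\small
\bibitem{CP11} Chambolle A, Pock T. A first-order primal-dual algorithm for convex problems with applications to imaging. J Math Imaging Vis 2011;40:120--145.
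\bibitem{CP16} Chambolle A, Pock T. On the ergodic convergence rates of a first-order primal-dual algorithm. Math Program 2016;159:253--287.
\bibitem{BS} Bredies K, Sun H. Accelerated Douglas--Rachford methods for the solution of convex-concave saddle-point problems. arXiv:1604.06282, 2016.
\bibitem{BC} Bo\c{t} RI, Csetnek ER. ADMM for monotone operators: convergence analysis and rates. arXiv:1705.01913, 2017.
\bibitem{Xu} Xu Y. Accelerated first-order primal-dual proximal methods for linearly constrained composite convex programming. SIAM J Optim 2017;27:1459--1484.
\bibitem{TZ} Tran-Dinh Q, Zhu Y. Non-stationary first-order primal-dual algorithms with faster convergence rates. SIAM J Optim 2020;30:2866--2896.
\bibitem{HHF} He X, Huang NJ, Fang YP. Non-ergodic convergence rate of an inertial accelerated primal-dual algorithm for saddle point problems. arXiv:2311.11274, 2023.
\bibitem{Tseng} Tseng P. On accelerated proximal gradient methods for convex-concave optimization. Technical report, University of Washington, 2008.
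\bibitem{BT} Beck A, Teboulle M. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J Imaging Sci 2009;2:183--202.
\bibitem{Luo} Luo H. Accelerated primal-dual proximal gradient splitting methods for convex-concave saddle-point problems. arXiv:2407.20195, 2024.
\bibitem{CSR} Condat L, Sadiev A, Richt\'arik P. A Nesterov-accelerated primal-dual splitting algorithm for convex nonsmooth optimization. arXiv:2604.09245, 2026.
\bibitem{ZXH} Zhang YX, Xiao YB, He X. Accelerated primal-dual dynamics and algorithms for strongly convex-concave bilinear saddle point problems. arXiv:2610.29723, 2026.
\bibitem{PSB} Patrinos P, Stella L, Bemporad A. Douglas--Rachford splitting: complexity estimates and accelerated variants. In: 53rd IEEE Conference on Decision and Control, 2014.
\bibitem{LM} Lions PL, Mercier B. Splitting algorithms for the sum of two nonlinear operators. SIAM J Numer Anal 1979;16:964--979.
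\bibitem{GOSB} Goldstein T, O'Donoghue B, Setzer S, Baraniuk R. Fast alternating direction optimization methods. SIAM J Imaging Sci 2014;7:1588--1623.
\bibitem{Kim} Kim D. Accelerated proximal point method for maximally monotone operators. Math Program 2021;190:57--87.
\bibitem{LO} Lan G, Ouyang Y. Accelerated gradient sliding for structured convex optimization. arXiv:1609.04905, 2016.
\bibitem{BKKBG} Borodich E, Kormakov G, Kovalev D, Beznosikov A, Gasnikov A. Optimal algorithm with complexity separation for strongly convex-strongly concave composite saddle point problems. arXiv:2307.12946, 2023.
\bibitem{KB} Kovalev D, Borodich E. On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms. arXiv:2411.14601, 2024.
\bibitem{NG} Nguyen NT, Gasnikov A. Sliding methods for H\"older-smooth convex-concave minimax optimization with bilinear coupling. arXiv:2608.03846, 2026.
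\bibitem{Nem} Nemirovsky AS. Information-based complexity of linear operator equations. J Complexity 1992;8:153--175.
\bibitem{OX} Ouyang Y, Xu Y. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. arXiv:1808.02901, 2018.
\bibitem{TFC} Tran-Dinh Q, Fercoq O, Cevher V. A smooth primal-dual optimization framework for nonsmooth composite convex minimization. SIAM J Optim 2018;28:96--134.
\bibitem{Nes} Nesterov Y. Lectures on Convex Optimization. Springer; 2018.
\bibitem{Ach} Achieser NI. Theory of Approximation. Ungar; 1956.
\bibitem{Gul} G\"uler O. New proximal point algorithms for convex minimization. SIAM J Optim 1992;2:649--664.
\bibitem{DN} Doikov N, Nesterov Y. Contracting proximal methods for smooth convex optimization. SIAM J Optim 2020;30:3146--3169.
\bibitem{SS} Solodov MV, Svaiter BF. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Anal 1999;7:323--345.
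\bibitem{GB} Giselsson P, Boyd S. Linear convergence and metric selection for Douglas--Rachford splitting and ADMM. IEEE Trans Automat Control 2017;62:532--544.
\end{thebibliography}

\end{document}
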